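# A Short Proof of the Functional Central Limit Theorem for Panel Data with Heterogeneous Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the functional central limit theorem of Okui and Yanagi (2019) for the empirical distributions of unit-specific sample means, autocovariances, and autocorrelations. We first bound the bias in all three cases with one elementary smoothing lemma, and then apply Donsker's theorem for uniform random variables. The proof uses no characteristic functions, mixing inequalities, or triangular-array limit theory. It also yields a stronger result: the condition $N^{3+\epsilon}/T^4\to0$ on the panel dimensions can be replaced by $N^2/T^3\to0$.

## 1 Introduction

Prices, incomes, and productivity often evolve differently for different economic units. With panel data on $N$ units over $T$ periods, a model-free way to describe these differences is to compute a mean, autocovariance, or autocorrelation for every unit and to report the empirical distribution of the estimates. The main theorem of Okui and Yanagi (2019, Theorem 2), hereafter OY, justifies this practice. It states that the associated empirical process has a Brownian bridge limit when $N^{3+\epsilon}/T^4\to0$ for some $\epsilon\in(0,1/3)$.

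The difficulty is that the estimation noise, of order $T^{-1/2}$, enters through an indicator function, while the resulting bias must be shown to be of smaller order than the noise. For the mean, OY add Gaussian noise, expand characteristic functions to the third order, invert them, and truncate one of the resulting terms. They control higher moments by mixing inequalities, and treat autocovariances and autocorrelations in two further lemmas proved in a supplement. A uniform central limit theorem for triangular arrays completes their argument.

We replace the three bias lemmas with one. If $X$ and $Y$ have smooth distribution functions, and the first two conditional moments of $Y-X$ given $X$ are of order $v$, then the distribution functions differ by $O(v^{3/4})$. The proof is a first-order expansion of a smoothed indicator. Each of the three estimators satisfies the moment conditions with $v=O(1/T)$ by the Cauchy–Schwarz inequality. The probability integral transform then reduces the theorem to that of Donsker.

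We prove the theorem for all three quantities under a subset of OY's assumptions, and the bias bound improves from $O(T^{-2/(3+\epsilon)})$ to $O(T^{-3/4})$. No result of OY is used.

**Paper organization.** Section 2 discusses earlier work and the origin of the tools. Section 3 fixes the notation, Section 4 states the theorem and outlines its proof, and Section 5 concludes. Appendix A gives the complete proof.

## 2 Related studies

The closest work is OY, whose proof is the only one we know of in this generality. We keep their separation of the empirical process into a centered part and a bias. We also keep their plan of smoothing both distributions, comparing the smoothed versions, and using the bounded density near the evaluation point. What changes is the comparison itself, which becomes the pointwise inequality (6) below.

Several studies obtain related results in other settings. Leipus, Philippe, Pilipauskaitė, and Surgailis (2017) prove a functional limit theorem for sample autocorrelations in random-coefficient AR(1) panels. Like us, they use Donsker's theorem and the oscillation of an empirical process. Their bias bound rests on tail probabilities of the noise and requires $T$ to grow faster than $N$. Jochmans and Weidner (2024) find the exact leading bias, of order $1/T$, under a location–scale structure and additional smoothness that OY do not assume. Okui and Yanagi (2020) expand kernel estimators to infinite order, using moments of all orders. Galvao, Hounyo, and Lin (2026) study quantiles of a deterministic array of coefficients. The growth condition $N^2/T^3\to0$ also appears in the last two papers, for different estimators.

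Our tools are classical. Comparing distributions by expanding smooth test functions goes back to Lindeberg (1922), and Bolthausen (1982) localizes the remainder of such an expansion in the martingale central limit theorem. Gaunt and Li (2022) and Bobkov and Götze (2025) give recent smoothing inequalities, the latter using signed kernels with vanishing moments. Such kernels are familiar from density estimation (Bartlett, 1963), and ours is the standard one of Gasser, Müller, and Mammitzsch (1985). The reduction to uniform variables is the device used by Doob (1949) and Donsker (1952).

## 3 Settings

The setting is that of OY. Unit $i$ has an unobserved type $\alpha_i$ and a scalar time series $\{y_{it}\}_{t\ge1}$, observed for $t\le T$. We write $E(\cdot\mid i)$ for expectation given $\alpha_i$. For a fixed lag $k\ge0$, define
$$
\mu_i:=E(y_{it}\mid i),\quad w_{it}:=y_{it}-\mu_i,\quad \gamma_{k,i}:=E(w_{it}w_{i,t-k}\mid i),\quad \rho_{k,i}:=\gamma_{k,i}/\gamma_{0,i}.
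$$
The estimators are
$$
\hat\mu_i:=\frac1T\sum_{t=1}^Ty_{it},\qquad
\hat\gamma_{k,i}:=\frac1{T-k}\sum_{t=k+1}^T(y_{it}-\hat\mu_i)(y_{i,t-k}-\hat\mu_i),\qquad
\hat\rho_{k,i}:=\frac{\hat\gamma_{k,i}}{\hat\gamma_{0,i}},
$$
with $\hat\rho_{k,i}:=0$ if $\hat\gamma_{0,i}=0$. We abbreviate $\bar w_i:=\hat\mu_i-\mu_i$ and $\Delta_{j,i}:=\hat\gamma_{j,i}-\gamma_{j,i}$.

Let $\xi_i$ stand for $\mu_i$, $\gamma_{k,i}$, or $\rho_{k,i}$, and let $\hat\xi_i$ be its estimator. Their cumulative distribution functions (CDFs) are $F_0$ and $F_T$, respectively. We study
$$
\mathbb F_N(a):=\frac1N\sum_{i=1}^N\mathbf 1(\hat\xi_i\le a)
$$
as an element of $\ell^\infty(\mathbb R)$, the bounded functions with the supremum norm $\|\cdot\|_\infty$. This is OY's space $\ell^\infty(\mathcal F)$ once $a$ is identified with $\mathbf 1_{(-\infty,a]}$. Weak convergence is denoted by $\leadsto$, and outer probabilities are understood where needed.

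## 4 Asymptotic analysis for the distribution estimators

### 4.1 Assumptions

In the following conditions, $M<\infty$ and $\varepsilon>0$ are constants that do not depend on $T$.

**Assumption 1.** The pairs $(\alpha_i,\{y_{it}\}_{t\ge1})$ are i.i.d. over $i$. Given $\alpha_i$, the series is covariance stationary, and $\sigma^2:=E(w_{it}^2)<\infty$.

**Assumption 2.** The CDFs $F_0$ and $F_T$ are three times differentiable, with these derivatives bounded in absolute value by $M$.

**Assumption 3.** The condition corresponding to $\xi_i$ holds, with inequalities between random variables holding almost surely.

- a) For $\xi_i=\mu_i$: $E(\bar w_i^2\mid\mu_i)\le M/T$.
- b) For $\xi_i=\gamma_{k,i}$: $E(\bar w_i^2)\le M/T$ and $E(\Delta_{k,i}^2\mid\gamma_{k,i})\le M/T$.
- c) For $\xi_i=\rho_{k,i}$: $E(\bar w_i^2)\le M/T$, $E(\Delta_{j,i}^2\mid\rho_{k,i})\le M/T$ for $j\in\{0,k\}$, and $\gamma_{0,i}\ge\varepsilon$.

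All of these are among the hypotheses of OY's Theorem 2. Assumption 1 follows from their Assumptions 1–3. Assumption 2 is parts b) and c) of their Assumption 4, 5, or 6. Assumption 3 follows from part d) of the same assumption, together with their 6.e for autocorrelations.

We do not need their mixing rates or their separate higher-moment conditions. We also drop their almost sure bounds on $\hat\gamma_{0,i}$, $\hat\gamma_{k,i}$, and $\gamma_{k,i}$. The bound $\hat\gamma_{0,i}>\varepsilon$, in particular, excludes nondegenerate Gaussian series.

### 4.2 Functional central limit theorem

**Theorem 1.** *Let $\xi_i$ be $\mu_i$, $\gamma_{k,i}$, or $\rho_{k,i}$, and let Assumptions 1–3 hold. Then*
$$
\|F_T-F_0\|_\infty=O(T^{-3/4}). \tag{1}
$$
*If $N,T\to\infty$ with $N^2/T^3\to0$, then*
$$
\sqrt N(\mathbb F_N-F_0)\leadsto\mathbb G\qquad\text{in }\ell^\infty(\mathbb R), \tag{2}
$$
*where $\mathbb G$ is a centered Gaussian process with $E[\mathbb G(a)\mathbb G(b)]=F_0(a\wedge b)-F_0(a)F_0(b)$.*

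Theorem 1 contains OY's Theorem 2, because $N^2/T^3\le(N^{3+\epsilon}/T^4)^{3/4}$ for every $\epsilon>0$. It allows $N=o(T^{3/2})$, whereas their condition requires $N$ to grow more slowly than $T^{4/3}$.

The bound (1) is the main step, and its exponent has a simple explanation. Smoothing the indicator at scale $h$ changes each CDF by $O(h^3)$. We then expand the smoothed indicator in the estimation error. The linear term has expectation $O(1/(Th))$, because the conditional bias of $\hat\xi_i$ is $O(1/T)$ on average. The remainder has expectation $O(1/(Th^2))$ for units within distance $h$ of the evaluation point, but these units have probability $O(h)$. Inequality (6) shows that distant units contribute no more. The total is $O(h^3+1/(Th))$, and $h=T^{-1/4}$ gives (1).

**Remark 1.** OY's delta-method result (their Corollary 1) and two-sample Kolmogorov–Smirnov limit (their Theorem 8) use the growth condition only through the convergence (2). Both therefore remain valid when $N^2/T^3\to0$ in each sample.

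## 5 Conclusion

This paper derives the functional central limit theorem for heterogeneous means, autocovariances, and autocorrelations from one smoothing lemma, two conditional moment bounds, and Donsker's theorem. The lemma does not refer to time series, so it applies to any estimator with these moment bounds for which Assumption 2 holds.

**Future work.** The exponent $3/4$ in the lemma cannot be improved (Remark 2). We do not know whether the panel structure, together with OY's mixing conditions, permits a faster rate in (1).

## A Appendix: Proofs and technical lemmas

Section A.1 deduces the theorem from the two lemmas proved in Section A.2. The letter $C$ denotes a finite constant that may change between occurrences.

### A.1 Proof of Theorem 1

By Lemma 2 and Assumption 2, Lemma 1 applies to $X=\xi_i$ and $Y=\hat\xi_i$ with $v=C/T$. Hence $\delta_T:=\|F_T-F_0\|_\infty=O(T^{-3/4})$, which is (1).

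Because $F_T$ is continuous, the variables $U_i:=F_T(\hat\xi_i)$ are i.i.d. uniform on $[0,1]$ for every $T$. Define
$$
\mathbb U_N(u):=\frac1{\sqrt N}\sum_{i=1}^N\{\mathbf 1(U_i\le u)-u\}.
$$
Donsker's theorem (van der Vaart, 1998, Theorem 19.3) states that $\mathbb U_N\leadsto\mathbb B$ in $\ell^\infty[0,1]$. Here $\mathbb B$ is the Brownian bridge, a centered Gaussian process with continuous paths and covariance $u\wedge u'-uu'$.

Almost surely, no $U_i$ equals one of the countably many values that $F_T$ takes on an interval of constancy. On this event, $\hat\xi_i\le a$ if and only if $U_i\le F_T(a)$, simultaneously for all $a$. Thus
$$
\sqrt N(\mathbb F_N-F_0)=\mathbb U_N\circ F_T+\sqrt N(F_T-F_0).
$$
Writing $\omega(z,\delta):=\sup_{|u-u'|\le\delta}|z(u)-z(u')|$, we obtain
$$
\big\|\sqrt N(\mathbb F_N-F_0)-\mathbb U_N\circ F_0\big\|_\infty\le\omega(\mathbb U_N,\delta_T)+\sqrt N\,\delta_T. \tag{3}
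$$
The last term is $O((N^2/T^3)^{1/4})=o(1)$. For fixed $\delta>0$, we eventually have $\omega(\mathbb U_N,\delta_T)\le\omega(\mathbb U_N,\delta)$, and $\omega(\mathbb U_N,\delta)\leadsto\omega(\mathbb B,\delta)$ by the continuous mapping theorem. Since $\omega(\mathbb B,\delta)\to0$ almost surely as $\delta\to0$, the right-hand side of (3) tends to zero in probability.

Finally, $\mathbb U_N\circ F_0\leadsto\mathbb B\circ F_0$ by continuous mapping, and this limit has the stated covariance. Slutsky's lemma gives (2). ∎

### A.2 Technical lemmas

**Lemma 1.** *Let $X$ and $Y$ have three times differentiable CDFs $F$ and $G$ with $|F'|,|F'''|,|G'''|\le M$. Put $e:=Y-X$, and suppose that for some $v>0$,*
$$
E(e^2\mid X)\le v\ \text{ a.s.},\qquad E|E(e\mid X)|\le v. \tag{4}
$$
*Then $\|G-F\|_\infty\le Cv^{3/4}$, where $C$ depends only on $M$.*

*Proof.* Let
$$
\kappa(u):=\tfrac{15}{32}(3-10u^2+7u^4)\,\mathbf 1(|u|\le1),\qquad K(u):=\int_{-\infty}^u\kappa(s)\,ds.
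$$
The function $\kappa$ is bounded and Lipschitz, with $\int\kappa=1$ and $\int u\kappa=\int u^2\kappa=0$. Fix $a\in\mathbb R$ and $h>0$, and put $Z:=(a-X)/h$, so that $(a-Y)/h=Z-e/h$.

By Fubini's theorem, $EK(Z)=\int F(a-hu)\kappa(u)\,du$. In the Taylor expansion of $F$ at $a$, the linear and quadratic terms integrate to zero. The same holds for $G$, so
$$
|EK(Z)-F(a)|+|EK(Z-e/h)-G(a)|\le Ch^3. \tag{5}
$$

We claim that for all real $u$ and $d$,
$$
|K(u+d)-K(u)-d\,\kappa(u)|\le\frac{Cd^2}{1+u^2}. \tag{6}
$$
If $|u|\le2$, this holds because $K'=\kappa$ is Lipschitz. If $|u|>2$, then $\kappa(u)=0$ and $K$ is constant within distance $|u|/2$ of $u$. The left-hand side is then at most $\int|\kappa|$, and it vanishes unless $|d|>|u|/2$, in which case $1\le5d^2/(1+u^2)$. This proves (6).

Apply (6) with $u=Z$ and $d=-e/h$, condition on $X$, and use (4):
$$
|EK(Z-e/h)-EK(Z)|
\le\frac{|E[e\,\kappa(Z)]|}{h}+\frac{C}{h^2}E\frac{e^2}{1+Z^2}
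\le\frac{Cv}{h}+\frac{Cv}{h^2}E\frac1{1+Z^2}.
$$
The density of $Z$ is at most $Mh$, so the last expectation is at most $\pi Mh$. Combining this with (5) gives $|G(a)-F(a)|\le C(h^3+v/h)$ for every $a$. Take $h=v^{1/4}$. ∎

**Lemma 2.** *Under Assumptions 1 and 3, there is a constant $C$ such that, for all $T>2k$, the error $e_i:=\hat\xi_i-\xi_i$ satisfies*
$$
E(e_i^2\mid\xi_i)\le C/T\ \text{ a.s.},\qquad E|E(e_i\mid\xi_i)|\le C/T.
$$

*Proof.* We omit the index $i$. Since $\xi$ is a function of $\alpha$, Jensen's inequality shows that the second bound follows from $E|E(e\mid\alpha)|\le C/T$.

*Means.* Here $e=\bar w$ and $E(e\mid\alpha)=0$. The first bound is Assumption 3.a.

*Autocovariances.* The first bound is in Assumption 3.b. For $j\in\{0,k\}$, let $r_j:=\sum_{t=1}^jw_t+\sum_{t=T-j+1}^Tw_t$, with $r_0=0$. Expanding the product in the definition of $\hat\gamma_j$ gives
$$
\Delta_j=\frac1{T-j}\sum_{t=j+1}^T(w_tw_{t-j}-\gamma_j)-\frac{T+j}{T-j}\,\bar w^2+\frac{\bar w\,r_j}{T-j}.
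$$
The sum has mean zero given $\alpha$. We have $E\bar w^2\le\sigma^2$ and $Er_j^2\le4j^2\sigma^2$, so $E|\bar wr_j|\le2j\sigma^2$. Using also $E\bar w^2\le M/T$ and $T>2j$, we obtain
$$
E|E(\Delta_j\mid\alpha)|\le\frac{3M+4j\sigma^2}{T}. \tag{7}
$$
Taking $j=k$ settles this case. The derivation of (7) is equally valid under Assumption 3.c.

*Autocorrelations.* By the Cauchy–Schwarz inequality, $|\rho_k|\le1$ and $|\hat\gamma_k|\le T\hat\gamma_0/(T-k)$. Hence $|\hat\rho_k|\le2$, and $\hat\gamma_k=\hat\rho_k\hat\gamma_0$ even when $\hat\gamma_0=0$. It follows that
$$
\gamma_0e=\Delta_k-\hat\rho_k\Delta_0=\Delta_k-\rho_k\Delta_0-e\Delta_0. \tag{8}
$$
(The first equality also appears in the proof of OY's Lemma 7.) The first equality gives $\varepsilon^2e^2\le2\Delta_k^2+8\Delta_0^2$, so $E(e^2\mid\rho_k)\le10M/(\varepsilon^2T)$ by Assumption 3.c. Since $\gamma_0$ and $\rho_k$ are functions of $\alpha$, the second gives
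$$
\varepsilon\,E|E(e\mid\alpha)|\le E|E(\Delta_k\mid\alpha)|+E|E(\Delta_0\mid\alpha)|+(Ee^2)^{1/2}(E\Delta_0^2)^{1/2}.
$$
The first two terms are $O(1/T)$ by (7). The last is $O(1/T)$ by the bound just proved and Assumption 3.c. ∎

**Remark 2.** The following example, which is not needed for the theorem, shows that the exponent in Lemma 1 is sharp. Let $X$ have a smooth, compactly supported density $f$ equal to $1/4$ on $[-1,1]$. Take a smooth, nonzero $\psi:\mathbb R\to[0,1]$ supported in $[-1/2,1/2]$, and set $p(x):=h^2\psi(x/h)$ for $h\in(0,1]$. Given $X$, let $e$ equal $h$ or $-h$ with probability $p(X)/2$ each, and zero otherwise. Then (4) holds with $v=h^4$, and $Y=X+e$ has density
$$
f(y)+\tfrac18\{p(y-h)+p(y+h)-2p(y)\}.
$$
Its second derivative is bounded uniformly in $h$, yet $G(-h/2)-F(-h/2)=\tfrac18v^{3/4}\int\psi$.

## References

Bartlett, M. S. (1963). Statistical estimation of density functions. *Sankhyā A* 25, 245–254.

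Bobkov, S. G., and F. Götze (2025). A quantitative Cramér–Wold theorem for Zolotarev distances. arXiv:2506.17745.

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Annals of Probability* 10, 672–688.

Donsker, M. D. (1952). Justification and extension of Doob's heuristic approach to the Kolmogorov–Smirnov theorems. *Annals of Mathematical Statistics* 23, 277–281.

Doob, J. L. (1949). Heuristic approach to the Kolmogorov–Smirnov theorems. *Annals of Mathematical Statistics* 20, 393–403.

Galvao, A. F., U. Hounyo, and J. Lin (2026). Quantiles of heterogeneous coefficients in observed populations. arXiv:2605.01923.

Gasser, T., H.-G. Müller, and V. Mammitzsch (1985). Kernels for nonparametric curve estimation. *Journal of the Royal Statistical Society B* 47, 238–252.

Gaunt, R. E., and S. Li (2022). Bounding Kolmogorov distances through Wasserstein and related integral probability metrics. arXiv:2201.12087.

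Jochmans, K., and M. Weidner (2024). Inference on a distribution from noisy draws. *Econometric Theory* 40, 60–97.

Leipus, R., A. Philippe, V. Pilipauskaitė, and D. Surgailis (2017). Nonparametric estimation of the distribution of the autoregressive coefficient from panel random-coefficient AR(1) data. *Journal of Multivariate Analysis* 153, 121–135.

Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift* 15, 211–225.

Okui, R., and T. Yanagi (2019). Panel data analysis with heterogeneous dynamics. *Journal of Econometrics* 212, 451–475. Our numbering follows the January 2019 version of arXiv:1803.09452.

Okui, R., and T. Yanagi (2020). Kernel estimation for panel data with heterogeneous dynamics. *Econometrics Journal* 23, 156–175.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
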